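# Linear Recoverability for Quantum Diffusion: A Two-Copy Clock That Measures the Reverse Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Recoverability theorems bound the trace-distance error of undoing a quantum channel by the square root of an entropy loss. Summed over $T$ diffusion steps, these bounds can grow like $\sqrt T$, and the exponent cannot be improved for entropy. We show that the square root disappears when information is measured differently. We define an explicit two-copy monotone $G$ and prove that, for every unital or thermal channel, its decrement is equivalent to the optimal error of a recovery of the same kind. The constants depend only on the dimension and the stationary state. The bound is achieved by the Petz map followed by a Hamiltonian evolution of random duration. Consequently, the optimal recovery errors along any sequence of unital channels in dimension $d$, even an infinite one, sum to at most $\sqrt2\,d^{5/2}$. They also obey a reverse triangle inequality. For arbitrary Lindblad evolutions we prove a reverse triangle inequality with a logarithmic loss, and show that the logarithm is necessary. The resulting noise schedules have worst-step error $O(1/T)$, which is optimal. Equal-Holevo schedules have worst-step error $\Omega(1/\sqrt T)$ even along depolarization.

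## 1 Introduction

A quantum diffusion model cuts a noising process into steps and learns to undo each one (Zhang et al., 2024; Kwun et al., 2025). To place the cuts well, one needs a coordinate on the process that reports how hard each step is to undo. Qian et al. (2026) proposed the Holevo information of the data ensemble. If step $t$ loses $\Delta_t$ of this information, the best label-independent recovery has mean trace-distance error
$$\varepsilon_t^\star\le\sqrt{1-e^{-\Delta_t}}.$$
They also showed that $\varepsilon_t^\star$ and $\Delta_t$ tend to zero together at fixed dimension and ensemble size.

This leaves a quadratic gap. A step with loss $\Delta$ may have error of order $\Delta$ or of order $\sqrt\Delta$. On an equal-information grid the upper bounds sum to order $\sqrt T$, so the guarantee worsens as the grid is refined. Two questions follow. Can the optimal errors really add up without bound? And is there an information measure whose loss is proportional to the reverse error?

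We answer both for all unital noise. This class includes global and local depolarization, dephasing, random circuits and unread weak measurements. For an ensemble $\mathcal E=\{p_x,\rho_x\}$, set
$$G(\mathcal E)=\frac1d\operatorname{Tr}\sqrt{\sum_xp_x\left(\rho_x\otimes I-I\otimes\rho_x^{\mathsf T}\right)^2}. \tag{1}$$
We prove that every unital channel $\mathcal N$ satisfies
$$\varepsilon^\star\le d^2\,\bigl[G(\mathcal E)-G(\mathcal N\mathcal E)\bigr], \tag{2}$$
with a linear converse for unital recoveries. The right side of (2) telescopes along a sequence of channels.

Both the usual information measure and the usual recovery map have to change. No differentiable information measure satisfies (2), and the Petz map can accumulate error of order $\sqrt T$ on a single qubit. We show that the excess error of the Petz map is a commutator, which can be cancelled physically.

The main contributions are as follows.

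- **Linear two-sided recoverability.** For unital and thermal channels, the loss of $G$ is equivalent to the optimal recovery error. The factor $d^2$ in (2) is optimal within a factor of four in even dimensions.
- **Finite total irreversibility.** Along any sequence of such channels, the sum of the one-step errors is at most a constant times the end-to-end error. The constant is independent of the channels, their number and the ensemble.
- **A clock for general Markovian noise.** No analogue of (2) holds for all qutrit channels. A log-determinant clock gives a substitute for every Lindblad evolution, with a necessary logarithmic loss.
- **Schedules of optimal order.** Both clocks give worst-step error $O(1/T)$.

## 2 Related work

Petz (1986) characterized exact recoverability. Approximate versions were proved by Fawzi and Renner (2015), Sutter et al. (2017) and Junge et al. (2018), and for ensembles by Buscemi et al. (2016). Carlen and Vershynina (2020) and Gao et al. (2024) give further stability bounds. All of these control trace distance by a square root, or a smaller power, of the information loss. Yang (2026) obtained square-root bounds for each rotated Petz map and showed that this exponent is optimal in fixed dimension.

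Our starting point is the scheduling problem of Qian et al. (2026). They leave open how the equal-information grid compares with the best grid for the true recovery error. Qian and Qian (2026) develop a trajectory-level clock, which again equalizes a mutual information. The error $\varepsilon^\star$ is a Bayesian form of the deficiency of Le Cam (1964); see Jenčová (2016) for the quantum theory.

The square root is known to be removable when an entire code space is recovered. Carignan-Dugas et al. (2019) separate the coherent and decoherent parts of a channel near the identity, and Picozzi (2026) identifies the optimal operational error for a code with its optimal infidelity. Cancelling a coherent error is the same idea in our setting. Those results do not cover ensembles, where the optimal error can be of the order of the square root of the infidelity.

Three ingredients have clear antecedents. For commuting states, (1) is a multivariate Gini mean difference (Koshevoy and Mosler, 1997), and bounds on total motion are known for classical averaging dynamics (Chazelle, 2011; Hendrickx and Tsitsiklis, 2013). The operator under the square root has the form of the transport cost of De Palma and Trevisan (2021). Telescoping a log-determinant, as we do in Section 4, is a standard device in regression (Lai and Wei, 1982). We know of no earlier linear recoverability inequality for general noncommuting ensembles, and of no earlier bound on their total recovery error that is independent of the number of steps.

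## 3 Two-copy information and linear recoverability

An ensemble $\mathcal E$ is the law of a random density matrix $\rho$ on $\mathbb C^d$, with $d\ge2$. It need not be finite. We write $\mathrm{Ad}_K(A)=KAK^\dagger$ and $d_{\rm tr}(\rho,\omega)=\frac12\|\rho-\omega\|_1$. For a random Hermitian matrix $e$, put $\|e\|_{\rm rms}=\frac12(\mathbb E\|e\|_1^2)^{1/2}$.

Fix a full-rank state $\sigma$ with condition number $\kappa=\lambda_{\max}(\sigma)/\lambda_{\min}(\sigma)$. Call a channel **thermal** if it fixes $\sigma$ and commutes with $\mathrm{Ad}_{\sigma^{is}}$ for every real $s$. Davies semigroups are examples. For $\sigma=I/d$ we have $\kappa=1$, and the thermal channels are exactly the unital ones.

For a channel $\mathcal N$, define
$$\varepsilon^\star=\min_{\mathcal R\ {\rm CPTP}}\mathbb E\,d_{\rm tr}(\rho,\mathcal R\mathcal N\rho),\qquad
\varepsilon^\sigma=\min_{\mathcal R\ {\rm thermal}}\|\rho-\mathcal R\mathcal N\rho\|_{\rm rms}.$$
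The first is the error studied by Qian et al. (2026). Clearly $\varepsilon^\star\le\varepsilon^\sigma$.

Let $g$ be Haar distributed on the closure of $\{\sigma^{is}:s\in\mathbb R\}$, independently of $\rho$, and put $\tilde\rho=g\rho g^\dagger$. The **two-copy information** is
$$G(\mathcal E)=\operatorname{Tr}\sqrt{\mathbb E\left(\tilde\rho\otimes\sigma^{\mathsf T}-\sigma\otimes\tilde\rho^{\mathsf T}\right)^2}.$$
For $\sigma=I/d$ this is (1). Finally, let
$$\mathcal P(A)=\sigma^{1/2}\mathcal N^\dagger(\sigma^{-1/2}A\sigma^{-1/2})\sigma^{1/2}$$
be the Petz map of a thermal channel $\mathcal N$.

**Theorem 1 (Linear recoverability).** *Let $\mathcal N$ be thermal, let $\mathcal E$ be any ensemble, and put $\Gamma=G(\mathcal E)-G(\mathcal N\mathcal E)$. Then $0\le G(\mathcal E)\le\sqrt{2\kappa d}$ and*
$$\frac{\Gamma}{2\sqrt{\kappa d}}\;\le\;\varepsilon^\sigma\;\le\;\kappa^3d^2\,\Gamma. \tag{3}$$
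*The upper bound holds for the recovery*
$$\mathcal R=\int_0^\infty e^{-s}\,\mathrm{Ad}_{e^{-isH}}\circ\mathcal P\;ds \tag{4}$$
*with a suitable Hermitian $H$ commuting with $\sigma$.*

*If $\mathcal E$ is finite with smallest probability $p_{\min}$, and $\mathbb E\rho=\sigma=I/d$, then unrestricted recoveries also obey a linear converse:*
$$\varepsilon^\star\ge\frac{\sqrt{p_{\min}}}{8d}\,\Gamma. \tag{5}$$

The proof has two parts. Appendix A shows that $\Gamma$ dominates a first-order transport cost of the Kraus operators of $\mathcal N$. Appendix B shows that the same cost bounds the Petz residual $\mathcal P\mathcal N\rho-\rho$ after a commutator $i[H,\rho]$ is subtracted. The random evolution in (4) removes that commutator exactly.

The Hamiltonian can be found by convex optimization: minimize $\|\mathcal P\mathcal N\rho-\rho-i[H,\rho]\|_{\rm rms}$ over $H$ commuting with $\sigma$. The duration $s$ is an input-independent latent variable of the kind allowed in the reverse models of Qian et al.

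Now consider a sequence of channels $\mathcal N_1,\mathcal N_2,\dots$. Put $\Phi_t=\mathcal N_t\cdots\mathcal N_1$, with $\Phi_0=\mathrm{id}$, and $\mathcal E_t=\Phi_t\mathcal E$. A subscript $t$ on an error refers to undoing $\mathcal N_t$ on $\mathcal E_{t-1}$. A subscript $0{:}T$ refers to undoing $\Phi_T$ on $\mathcal E$.

**Corollary 2 (Finite total irreversibility).** *For every ensemble and every sequence of thermal channels,*
$$\sum_{t\ge1}\varepsilon_t^\star\le\sum_{t\ge1}\varepsilon_t^\sigma\le\sqrt2\,\kappa^{7/2}d^{5/2}, \tag{6}$$
*and for every $T$,*
$$\varepsilon^\sigma_{0:T}\le\sum_{t=1}^T\varepsilon_t^\sigma\le2\kappa^{7/2}d^{5/2}\,\varepsilon^\sigma_{0:T}. \tag{7}$$
*There are also thermal channels $\mathcal R_t$, independent of the ensemble, such that*
$$\sum_{t\ge1}\tfrac12\|\mathcal R_t\Phi_t-\Phi_{t-1}\|_\diamond\le5(\kappa d)^{7/2}. \tag{8}$$

The channels may be strong, may fail to commute and may change arbitrarily from one step to the next. Even so, cutting a process into more pieces cannot increase its total recovery error beyond a fixed factor.

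## 4 Beyond thermal noise: general forward channels

Some hypothesis on the noise is needed in Corollary 2, even for commuting states.

**Proposition 3 (No universal linear clock).** *Let $\mathcal E$ consist of two equiprobable orthogonal pure qutrit states. For every integer $k\ge3$ there are $T=(k+1)2^{k-1}$ qutrit channels with*
$$\sum_{t=1}^T\varepsilon_t^\star\ge\frac{k-1}8.$$
*Hence no finite nonnegative function $F$ of qutrit ensembles satisfies $\varepsilon^\star\le F(\mathcal E')-F(\mathcal N\mathcal E')$ for all $\mathcal E'$ and $\mathcal N$.*

A linear bound survives if the clock is allowed to depend on the process. Suppose each $\mathcal N_t$ has a Kraus representation containing an invertible operator $K_t$. Define the **dissipation**
$$\tau_t=-\frac1d\log\det(K_t^\dagger K_t),\qquad\tau=\sum_{t=1}^T\tau_t.$$
For a time-dependent Lindblad evolution with jump operators $L_a(s)$, take $K_t$ to be the no-jump propagator. Liouville's determinant formula gives
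$$\tau=\frac1d\int\sum_a\operatorname{Tr}L_a(s)^\dagger L_a(s)\,ds,$$
which depends on neither the grid nor the Hamiltonian.

Fix $\delta\in(0,1]$ and let $\mathcal D(A)=(1-\delta)A+\delta\operatorname{Tr}(A)I/d$. The regularized past and future of time $t$ are
$$\mathcal B_t=\mathcal N_t\cdots\mathcal N_1\mathcal D,\qquad\mathcal F_t=\mathcal D\mathcal N_T\cdots\mathcal N_{t+1}.$$
Let $J$ denote the Choi matrix, normalized to have trace $d$ on channels. The **determinant clock** is
$$\phi_t=\log\det J(\mathcal B_t)-3\log\det J(\mathcal F_t)+4d^2\sum_{u\le t}\tau_u.$$

**Theorem 4 (Reverse triangle inequality for general noise).** *The clock $\phi_t$ is finite and nondecreasing. For every ensemble,*
$$\varepsilon_t^\star\le(\varepsilon^\star_{0:T}+2\delta)(\phi_t-\phi_{t-1}),\qquad
\phi_T-\phi_0\le4d^2\left(\tau+\log\frac1\delta\right). \tag{9}$$
*In particular, if $\varepsilon^\star_{0:T}>0$, then*
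$$\sum_{t=1}^T\varepsilon_t^\star\le12d^2\left(\tau+\log\frac1{\varepsilon^\star_{0:T}}\right)\varepsilon^\star_{0:T}. \tag{10}$$
*The logarithm in (10) cannot be replaced by a function of smaller order, even when $d=3$ and $\tau\le1$.*

The proof in Appendix C turns any end-to-end recovery into explicit one-step recoveries. Each step receives a share of the end-to-end error, and the shares are computed without reference to the data.

## 5 From linear recoverability to noise schedules

A forward process is a continuous family of channels $\Phi_s$, $s\in[0,1]$, with $\Phi_0=\mathrm{id}$ and $\Phi_{s'}=\mathcal N_{s',s}\Phi_s$ for channels $\mathcal N_{s',s}$ whenever $s\le s'$. A grid is a choice of times $0=s_0\le\dots\le s_T=1$.

**Theorem 5 (Schedules of optimal order).**

*(i) Suppose the $\mathcal N_{s',s}$ are thermal. For every $T$ there is a grid with equal decrements of $G$. On this grid,*
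$$\max_t\varepsilon_t^\sigma\le2\kappa^{7/2}d^{5/2}\,\frac{\varepsilon^\sigma_{0:T}}T.$$
*Every grid has $\max_t\varepsilon_t^\sigma\ge\varepsilon^\sigma_{0:T}/T$.*

*(ii) Suppose the process is a Lindblad evolution and $\varepsilon^\star_{0:T}>0$. Take $\delta=\varepsilon^\star_{0:T}$. There is a grid with equal increments of $\phi$. On this grid,*
$$\max_t\varepsilon_t^\star\le12d^2\left(\tau+\log\frac1\delta\right)\frac{\varepsilon^\star_{0:T}}T.$$
*Every grid has $\max_t\varepsilon_t^\star\ge\varepsilon^\star_{0:T}/T$.*

Both schedules are therefore within a $T$-independent factor of the best possible. The equal-Holevo schedule does not have this property.

**Proposition 6 (The equal-Holevo grid loses a square root).** *Let a finite ensemble have Holevo information $\chi>0$, and put $\bar D=\sum_{x,y}p_xp_y\,d_{\rm tr}(\rho_x,\rho_y)$. On the depolarizing path from retention $1$ to retention $0$, the equal-Holevo grid satisfies*
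$$\max_t\varepsilon_t^\star\ge\frac{\bar D}2\sqrt{\frac{\chi}{(d-1)T}}.$$

To make every step recoverable within $\epsilon$, that grid needs order $\epsilon^{-2}$ steps, whereas order $\epsilon^{-1}$ suffices. On this particular path, $G$ is proportional to the retention, so its schedule is the linear one. Theorem 5 supplies the corresponding schedule for every unital or thermal process.

## 6 Exactly solvable examples

Three unital examples show which features of Theorem 1 and Corollary 2 are forced. In each, $\mathbb E\rho=\sigma=I/d$.

**Proposition 7 (Sharpness).**

*(i) For every even $d$ there are full-rank ensembles $\mathcal E^{(r)}$ and a unital channel mapping $\mathcal E^{(r)}$ to $\mathcal E^{(0)}$ such that, as $r\downarrow0$,*
$$\varepsilon^\star\ge r/2,\qquad\Gamma\le2r/d^2+O(r^2).$$
*Every unitarily invariant function of the states that is differentiable at $\mathcal E^{(0)}$ changes by only $o(r)$.*

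*(ii) For every $T$ there are a two-state qubit ensemble and $T$ unital channels with $\sum_t\varepsilon_t^\star\le1/2$, for which the Petz recovery errors sum to at least $\sqrt T/5$. The same holds for all rotated and averaged Petz maps with reference $I/2$.*

*(iii) For every even $d$ there are a two-state ensemble and an infinite sequence of unital channels with $\sum_t\varepsilon_t^\star\ge d/8$.*

Part (i) shows that the factor $d^2$ has the right order. It also rules out the Holevo information and its smooth relatives as linear clocks. Part (ii) shows that the Hamiltonian correction in (4) cannot be dropped. Part (iii) shows that the bound in (6) must grow at least linearly with $d$.

## 7 Discussion and conclusion

For unital and thermal noise, the difficulty of a reverse step is the decrement of one explicit function of the ensemble, up to constants set by the dimension and the stationary state. The familiar square root has two separate sources. Smooth information measures register a weak signal only at second order, and the Petz map leaves an avoidable coherent error. The two-copy information and the recovery (4) address these in turn. The optimal errors then have a finite sum, and the scheduling problem is solved up to a factor independent of $T$.

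The main remaining question is whether $\sum_{t\le T}\varepsilon_t^\star$ is polylogarithmic in $T$ for every sequence of channels in fixed dimension. Proposition 3 shows that it can be logarithmic. Our upper bounds cover thermal sequences of any dissipation and general sequences of bounded dissipation.

## Appendix A. Two-copy contraction and the transport cost

### A.1 Contraction with a remainder

For a bounded random Hermitian $n\times n$ matrix $X$, put
$$\|X\|_*=\operatorname{Tr}(\mathbb EX^2)^{1/2}.$$
This is the trace norm of the operator $v\mapsto Xv$ from $\mathbb C^n$ into the square-integrable random vectors. It therefore satisfies the triangle inequality. By Cauchy–Schwarz,
$$\|X\|_*\le\sqrt n\,(\mathbb E\|X\|_2^2)^{1/2}. \tag{11}$$

**Lemma 8.** *Let $\Psi$ be a channel, $X'=\Psi(X)$ and $\Lambda=(\mathbb EX^2)^{1/2}$. Let $\Pi$ be a deterministic orthogonal projector with $X'\Pi=0$ almost surely. Then*
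$$\|X\|_*-\|X'\|_*\ge\tfrac12\operatorname{Tr}[\Pi\,\Psi(\Lambda)].$$
*In particular, taking $\Pi=0$, channels contract $\|\cdot\|_*$.*

*Proof.* Let $\Lambda'=(\mathbb EX'^2)^{1/2}$. Put $V=X\Lambda^{-1}$ and $V'=X'\Lambda'^{-1}$, with inverses taken on supports. Almost surely $\ker\Lambda\subseteq\ker X$, so $X=V\Lambda$.

The matrices $\mathbb EV^\dagger V$ and $\mathbb EV'^\dagger V'$ are the support projectors of $\Lambda$ and $\Lambda'$. The second is at most $I-\Pi$. If $L_k$ are Kraus operators of $\Psi$, then
$$\begin{aligned}
\operatorname{Tr}\Lambda'=\mathbb E\operatorname{Tr}V'^\dagger X'
&=\sum_k\mathbb E\,\bigl\langle V'L_k\Lambda^{1/2},\,L_kV\Lambda^{1/2}\bigr\rangle\\
&\le\frac12\sum_k\mathbb E\|V'L_k\Lambda^{1/2}\|_2^2+\frac12\sum_k\mathbb E\|L_kV\Lambda^{1/2}\|_2^2\\
&\le\frac12\operatorname{Tr}[(I-\Pi)\Psi(\Lambda)]+\frac12\operatorname{Tr}\Lambda.
\end{aligned}$$
Here $\langle A,B\rangle=\operatorname{Tr}A^\dagger B$. The claim follows because $\Psi$ preserves the trace. $\square$

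### A.2 The decrement dominates a transport cost

Identify $\mathbb C^d\otimes\mathbb C^d$ with the $d\times d$ matrices, so that $\alpha\otimes\beta^{\mathsf T}$ acts as $Y\mapsto\alpha Y\beta$. For Hermitian $\alpha,\beta$, define the self-adjoint operator
$$\partial_{\alpha,\beta}=\alpha\otimes\sigma^{\mathsf T}-\sigma\otimes\beta^{\mathsf T},\qquad
\partial_{\alpha,\beta}(Y)=\alpha Y\sigma-\sigma Y\beta.$$

Thermal channels commute with $\mathrm{Ad}_g$. Replacing $\rho$ by $\tilde\rho$ therefore changes neither the values of $G$ nor the rms error of any thermal recovery. In the proof of Theorem 1 we may thus assume that **the law of $\rho$ is invariant under every $\mathrm{Ad}_g$**. This is automatic for $\sigma=I/d$. Thermal channels preserve the invariance, and under it $G(\mathcal E)=\|\partial_{\rho,\rho}\|_*$.

If $K_k$ are Kraus operators of a thermal channel $\mathcal N$, so are $\sigma^{is}K_k\sigma^{-is}$. Hence the Choi matrix commutes with $Y\mapsto\sigma Y\sigma^{-1}$. Using a joint eigenbasis, choose the Kraus operators so that
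$$\sigma K_k\sigma^{-1}=\mu_kK_k,\qquad0<\mu_k\le\kappa.$$
Write $\rho'=\mathcal N\rho$ and define
$$Y_k=\sigma^{-1/2}K_k\sigma^{-1/2},\qquad
\Lambda=(\mathbb E\,\partial_{\rho',\rho}^2)^{1/2},\qquad
W=\sum_k\langle Y_k,\Lambda(Y_k)\rangle.$$

**Lemma 9.** *We have $W\le2\kappa\operatorname{Tr}(\sigma^{-2})\,\Gamma$. In particular, $\Gamma\ge0$.*

*Proof.* Let $\bar{\mathcal N}$ be the channel whose Kraus operators $\bar K_k$ are the entrywise conjugates of the $K_k$. Then $\bar{\mathcal N}(A^{\mathsf T})=\mathcal N(A)^{\mathsf T}$. Since $\mathcal N\sigma=\sigma$,
$$(\mathcal N\otimes\mathrm{id})\,\partial_{\rho,\rho}=\partial_{\rho',\rho},\qquad
(\mathrm{id}\otimes\bar{\mathcal N})\,\partial_{\rho',\rho}=\partial_{\rho',\rho'}.$$
Apply Lemma 8 to the first identity with $\Pi=0$.

For the second identity, observe that $\partial_{\rho',\rho'}(\sigma^{-1})=0$. We may therefore take $\Pi$ to be the projector onto the vector $\sigma^{-1}$. The adjoint of the Kraus operator $I\otimes\bar K_k$ sends this vector to $\sigma^{-1}K_k$. Adding the two inequalities gives
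$$\Gamma\ge\frac1{2\operatorname{Tr}\sigma^{-2}}\sum_k\bigl\langle\sigma^{-1}K_k,\Lambda(\sigma^{-1}K_k)\bigr\rangle.$$
Finally, $Y_k=\sqrt{\mu_k}\,\sigma^{-1}K_k$ and $\mu_k\le\kappa$. $\square$

## Appendix B. Linear and two-sided recovery

### B.1 The Petz residual modulo commutators

**Lemma 10.** *There is a Hermitian $H$ commuting with $\sigma$ such that*
$$\|\mathcal P\mathcal N\rho-\rho-i[H,\rho]\|_{\rm rms}\le\tfrac12\|\sigma\|_\infty W.$$

*Proof.* Write $\partial=\partial_{\rho',\rho}$ and $r=\mathcal P\rho'-\rho$. The definition of $Y_k$ gives $\mathcal P(A)=\sum_k\sigma Y_k^\dagger AY_k\sigma$ and $\sum_k\sigma Y_k^\dagger\sigma Y_k=I$. Therefore
$$r=\sum_k\sigma Y_k^\dagger\,\partial(Y_k). \tag{12}$$

*Step 1: duality.* Give the real space of square-integrable random Hermitian matrices the norm $(\mathbb E\|\cdot\|_1^2)^{1/2}$. Under the pairing $\mathbb E\operatorname{Tr}(Be)$, its dual norm is $(\mathbb E\|\cdot\|_\infty^2)^{1/2}$. Consider the finite-dimensional subspace
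$$\mathcal V=\{\,i(\sigma H_0\rho-\rho H_0\sigma):H_0\text{ deterministic and Hermitian}\,\}.$$
By Hahn–Banach, the distance from $r$ to $\mathcal V$ is the supremum of $\mathbb E\operatorname{Tr}(Br)$ over random Hermitian $B$ that annihilate $\mathcal V$ and satisfy $\mathbb E\|B\|_\infty^2\le1$.

Fix such a $B$, and put $Z=\mathbb E[\rho B]\,\sigma$. Annihilation says that $\operatorname{Tr}H_0(Z-Z^\dagger)=0$ for all Hermitian $H_0$. Thus $Z$ is Hermitian.

*Step 2: an operator inequality.* Define an operator $M$ on matrices by
$$M(Y)=\mathbb E[\partial(Y)B\sigma]=\mathbb E[\rho'\,Y\,\sigma B\sigma]-\sigma YZ.$$
The matrices $\rho'$, $\sigma B\sigma$, $\sigma$ and $Z$ are all Hermitian, so $M$ is self-adjoint. By Cauchy–Schwarz,
$$\|M(Y)\|_2\le\|\sigma\|_\infty\,\mathbb E\bigl[\|B\|_\infty\|\partial(Y)\|_2\bigr]\le\|\sigma\|_\infty\|\Lambda(Y)\|_2.$$
Hence $M^2\le\|\sigma\|_\infty^2\Lambda^2$. Self-adjointness and the operator monotonicity of the square root give
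$$M\le|M|\le\|\sigma\|_\infty\Lambda.$$
By (12),
$$\mathbb E\operatorname{Tr}(Br)=\sum_k\langle Y_k,M(Y_k)\rangle\le\|\sigma\|_\infty W.$$
The distance to $\mathcal V$ is attained, so some Hermitian $H_0$ satisfies
$$\|r-i(\sigma H_0\rho-\rho H_0\sigma)\|_{\rm rms}\le\tfrac12\|\sigma\|_\infty W.$$

*Step 3: averaging.* The left side is convex in $H_0$. It is unchanged by $H_0\mapsto gH_0g^\dagger$, because $\mathcal P\mathcal N$ commutes with $\mathrm{Ad}_g$ and the law of $\rho$ is invariant. Averaging over $g$, we may assume $[H_0,\sigma]=0$. Take $H=\sigma H_0$. $\square$

### B.2 Proof of the linear recoverability theorem

*Upper bound.* With $H$ from Lemma 10, write
$$\mathcal P\mathcal N\rho=(\mathrm{id}+i\,\mathrm{ad}_H)\rho+e,\qquad\mathrm{ad}_H=[H,\cdot\,].$$
The map
$$\mathcal T=\int_0^\infty e^{-s}\mathrm{Ad}_{e^{-isH}}\,ds=(\mathrm{id}+i\,\mathrm{ad}_H)^{-1}$$
is a thermal channel, and so is $\mathcal P$. For $\mathcal R=\mathcal T\mathcal P$ we have $\mathcal R\mathcal N\rho-\rho=\mathcal Te$. Trace-norm contractivity and Lemmas 9 and 10 give
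$$\|\mathcal R\mathcal N\rho-\rho\|_{\rm rms}\le\kappa\,\|\sigma\|_\infty\operatorname{Tr}(\sigma^{-2})\,\Gamma\le\kappa^3d^2\,\Gamma.$$
The last step uses $\operatorname{Tr}\sigma^{-2}\le d/\lambda_{\min}^2$ and $\lambda_{\min}\ge1/(\kappa d)$.

*Range of $G$.* For Hermitian $A$,
$$\|\partial_{A,A}\|_2^2=2\|A\|_2^2\operatorname{Tr}\sigma^2-2(\operatorname{Tr}A\sigma)^2\le\frac{2\kappa}d\|A\|_2^2.$$
For random $A$, inequality (11) with $n=d^2$ now gives
$$\|\partial_{A,A}\|_*\le\sqrt{2\kappa d}\,(\mathbb E\|A\|_2^2)^{1/2}. \tag{13}$$
Taking $A=\rho$ proves $G\le\sqrt{2\kappa d}$.

*Lower bound.* Let $\mathcal R$ be thermal and put $e=\rho-\mathcal R\mathcal N\rho$. Monotonicity of $G$ and the triangle inequality give
$$G(\mathcal N\mathcal E)\ge G(\mathcal R\mathcal N\mathcal E)\ge G(\mathcal E)-\|\partial_{e,e}\|_*.$$
Since $e$ is traceless, $\|e\|_2^2\le\frac12\|e\|_1^2$. So (13) yields $\Gamma\le2\sqrt{\kappa d}\,\|e\|_{\rm rms}$, which completes (3).

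*Unrestricted recovery.* Suppose $\mathbb E\rho=\sigma=I/d$. Let $\mathcal R$ be any channel, and again put $e=\rho-\mathcal R\mathcal N\rho$. Define
$$X''=(\mathcal R\otimes\bar{\mathcal R})\,\partial_{\rho',\rho'}.$$
Lemma 8 gives $\|X''\|_*\le G(\mathcal N\mathcal E)$. Since $\sigma-\mathcal R\mathcal N\sigma=\mathbb Ee$,
$$\|\partial_{\rho,\rho}-X''\|_2\le\|\partial_{\rho,\rho}-X''\|_1\le2\|e\|_1+2\,\mathbb E\|e\|_1.$$
By (11) and the triangle inequality, $\Gamma\le8d\,\|e\|_{\rm rms}$. For a finite ensemble, $\sqrt{p_{\min}}\,\|e\|_{\rm rms}\le\frac12\mathbb E\|e\|_1$. This proves (5). $\square$

### B.3 Proof of the finite-irreversibility corollary

Summing the upper bound in (3) gives
$$\sum_{t\le T}\varepsilon_t^\sigma\le\kappa^3d^2\,[G(\mathcal E_0)-G(\mathcal E_T)].$$
The range of $G$ gives (6). The lower bound in (3), applied to $\Phi_T$, gives the right side of (7). Composing the one-step recoveries gives the left side.

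For (8), take the ensemble of Haar-random pure states $\psi$, and let $\mathcal R_t$ be its optimal thermal recoveries. The Haar second-moment formula gives, for every matrix $A$,
$$A=d\,\mathbb E\bigl[\operatorname{Tr}\bigl(((d+1)\psi-I)A\bigr)\,\psi\bigr].$$
Let $\Theta$ be a difference of channels, and let $\omega$ be a bipartite state with second marginal $\omega_2$. Then
$$(\mathrm{id}\otimes\Theta)\omega=d\,\mathbb E[\omega_\psi\otimes\Theta(\psi)],\qquad
\omega_\psi=\operatorname{Tr}_2\bigl[(I\otimes((d+1)\psi-I))\,\omega\bigr].$$
We have $\|\omega_\psi\|_1\le(d+1)\operatorname{Tr}(\psi\omega_2)+1$ and $\mathbb E(\operatorname{Tr}\psi\omega_2)^2\le2/(d(d+1))$. Hence $(\mathbb E\|\omega_\psi\|_1^2)^{1/2}\le\sqrt3+1<3$.

Cauchy–Schwarz now gives $\frac12\|\Theta\|_\diamond\le3d\,\|\Theta(\psi)\|_{\rm rms}$. Apply this to $\Theta=\mathcal R_t\Phi_t-\Phi_{t-1}$, use (6), and note that $3\sqrt2<5$. $\square$

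## Appendix C. Proof of the general reverse triangle inequality

Write $\preceq$ for the completely positive (CP) order, which is the positive semidefinite order on Choi matrices. We have $J(\mathcal D)\ge(\delta/d)I$ and
$$\mathcal B_t\succeq\mathrm{Ad}_{K_t}\mathcal B_{t-1},\qquad\mathcal F_{t-1}\succeq\mathcal F_t\,\mathrm{Ad}_{K_t}.$$
Since $\mathcal B_0=\mathcal F_T=\mathcal D$, induction shows that every $J(\mathcal B_t)$ and $J(\mathcal F_t)$ is positive definite.

*Step 1: the share of one step.* Fix $t$ and write $\mathcal N=\mathcal N_t$ and $\mathcal U=\mathrm{Ad}_{K_t^{-1}}$. The maps
$$\mathcal A=\mathcal U\mathcal N-\mathrm{id},\qquad\mathcal A'=\mathcal N\mathcal U-\mathrm{id}$$
are CP and satisfy $\mathcal N\mathcal A=\mathcal A'\mathcal N$. Let $a,b\ge0$ be the smallest numbers such that
$$\mathcal A\mathcal B_{t-1}\preceq a\,\mathcal B_{t-1},\qquad\mathcal F_t\mathcal A'\preceq b\,\mathcal F_t. \tag{14}$$

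For matrices $C>0$ and $E\ge0$,
$$\det(C+E)/\det C\ge1+\|C^{-1/2}EC^{-1/2}\|_\infty.$$
Apply this to the Choi matrices in the identities
$$\mathcal U\mathcal B_t=\mathcal B_{t-1}+\mathcal A\mathcal B_{t-1},\qquad\mathcal F_{t-1}\mathcal U=\mathcal F_t+\mathcal F_t\mathcal A'.$$
Composition with $\mathcal U$ on either side multiplies a Choi determinant by $|\det K_t|^{-2d}=e^{d^2\tau_t}$. It follows that
$$\log(1+a)+3\log(1+b)\le\phi_t-\phi_{t-1}. \tag{15}$$
In particular, $\phi$ is nondecreasing.

Every channel has $\det J\le d^{-d^2}$ by the arithmetic–geometric mean inequality, while $\det J(\mathcal D)\ge(\delta/d)^{d^2}$. This proves the second inequality in (9).

*Step 2: a first recovery.* Let $\mathcal R$ be an optimal recovery for $\Phi_T$. Put
$$\mathcal Q=\mathcal B_{t-1}\mathcal R\mathcal F_t,\qquad\mathcal S=\mathcal Q\mathcal N,\qquad\mathcal S'=\mathcal N\mathcal Q.$$
All three are channels. With $\rho_u=\Phi_u\rho$, define
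$$e=(\mathrm{id}-\mathcal S)\rho_{t-1}=\Phi_{t-1}\bigl(\rho-\mathcal D\mathcal R\mathcal D\rho_T\bigr).$$
Each application of $\mathcal D$ moves a state by at most $\delta$ in trace distance. Therefore
$$\tfrac12\mathbb E\|e\|_1\le\varepsilon^\star_{0:T}+2\delta. \tag{16}$$

*Step 3: refining it.* Define
$$\widetilde{\mathcal R}=\mathcal U-\mathcal A\mathcal Q-\mathcal Q\mathcal A'+\mathcal Q\mathcal A'\mathcal N\mathcal Q,\qquad
\mathcal R_t=\frac{\widetilde{\mathcal R}+(a+b)\mathcal Q}{1+a+b}.$$
By (14), both $a\mathcal Q-\mathcal A\mathcal Q$ and $b\mathcal Q-\mathcal Q\mathcal A'$ are CP. Hence $\mathcal R_t$ is CP.

Expanding and using $\mathcal N\mathcal A=\mathcal A'\mathcal N$ gives two identities:
$$\begin{aligned}
\mathcal N\widetilde{\mathcal R}&=\mathrm{id}+(\mathrm{id}-\mathcal S')\,\mathcal A'\,(\mathrm{id}-\mathcal S'),\\
\widetilde{\mathcal R}\mathcal N&=\mathrm{id}+(\mathrm{id}-\mathcal S)\,\mathcal A\,(\mathrm{id}-\mathcal S).
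\end{aligned}$$
Since $\mathcal N$ and $\mathcal S'$ preserve the trace, the first identity shows that $\widetilde{\mathcal R}$ does too. Thus $\mathcal R_t$ is a channel. The second identity gives
$$\mathcal R_t\rho_t-\rho_{t-1}=\frac{(\mathrm{id}-\mathcal S)\mathcal Ae-(a+b)e}{1+a+b}.$$

Taking adjoints in the second relation of (14) gives $\mathcal A'^\dagger(I)\le bI$. Then $\mathcal A^\dagger(I)=\mathcal N^\dagger\mathcal A'^\dagger(I)\le bI$, so $\|\mathcal Ae\|_1\le b\|e\|_1$. Consequently,
$$\|\mathcal R_t\rho_t-\rho_{t-1}\|_1\le\frac{a+3b}{1+a+b}\,\|e\|_1\le\bigl[\log(1+a)+3\log(1+b)\bigr]\|e\|_1.$$
Together with (15) and (16), this proves (9). Summing over $t$ with $\delta=\varepsilon^\star_{0:T}$ proves (10). The necessity of the logarithm is proved in Appendix E.2. $\square$

## Appendix D. Proofs for the noise schedules

**Proof of Theorem 5.** Composing one-step recoveries shows that the end-to-end error is at most the sum of the one-step errors. This gives both lower bounds.

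In (i), the function $s\mapsto G(\Phi_s\mathcal E)$ is nonincreasing, and it is continuous by (13). An equal-decrement grid therefore exists. Apply the upper bound in (3) to each step and the lower bound to the whole process.

In (ii), the clock $\phi$ depends only on the time $s$ and not on the rest of the grid. It is continuous and nondecreasing, so an equal-increment grid exists. Apply (9). $\square$

**Proof of Proposition 6.** Let $\rho_\lambda=\lambda\rho+(1-\lambda)I/d$. Since $S(\omega)\ge-\log\operatorname{Tr}\omega^2$, the Holevo information at retention $\lambda$ satisfies
$$\chi(\lambda)\le\mathbb E\log(d\operatorname{Tr}\rho_\lambda^2)\le(d-1)\lambda^2.$$
The equal-Holevo grid has $\chi(\lambda_{T-1})=\chi/T$. Hence $\lambda_{T-1}\ge\sqrt{\chi/((d-1)T)}$.

After the last step every state equals $I/d$, so a recovery outputs one fixed state. By the triangle inequality, its mean error is at least half the mean distance between two independent targets. That mean distance is $\lambda_{T-1}\bar D$. $\square$

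## Appendix E. Proofs for the examples

### E.1 A two-state witness

Consider two equiprobable diagonal states $\rho_\pm=\operatorname{diag}(w_i(1\pm a_i))$. Call $w_i$ the mass and $a_i\in[-1,1]$ the bias of level $i$. For $c\in[-1,1]$, set
$$u(c)=\sum_iw_i|a_i-c|=\tfrac12\|(1-c)\rho_+-(1+c)\rho_-\|_1.$$
Let $u'(c)$ be the same quantity after a step. If a recovery has trace-distance errors $e_\pm$, contractivity gives $u(c)\le u'(c)+2(e_++e_-)$. Thus $\varepsilon^\star\ge(u(c)-u'(c))/4$.

Suppose a step mixes two portions of equal mass $m$, with biases $a$ and $a'$, so that both acquire the bias $c=(a+a')/2$. Evaluating the witness at this $c$ gives
$$\varepsilon^\star\ge m\,|a-a'|/4. \tag{17}$$

### E.2 The qutrit obstruction and the necessity of the logarithm

Call the levels $A,B,C$. Initially $A$ and $B$ have mass $1/2$ and biases $-1$ and $+1$, and $C$ is empty. To transfer a fraction $q$ of level $i$ to level $j$, use the Kraus operators
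$$K=I-(1-\sqrt{1-q})|i\rangle\langle i|,\qquad\sqrt q\,|j\rangle\langle i|.$$
Put $\eta=2^{-k}$. One cycle consists of the following $k+1$ steps.

1. Transfer mass $\eta$ from $A$ to $C$.
2. Double the mass of $C$ by a transfer from $B$, and do this $k-1$ times.
3. Transfer all of $C$ to $B$.

After $j$ cycles, $A$ has mass $\frac12-j\eta$ and bias $-1$. Level $B$ has mass $\frac12+j\eta$ and some bias $\beta\ge0$, since the mean bias is zero. We can therefore run $2^{k-1}$ cycles.

Each doubling halves the difference between the biases of $B$ and $C$. The product of that difference and the mass of $C$ thus stays equal to $\eta(1+\beta)\ge\eta$ within a cycle. By (17), each doubling has $\varepsilon^\star\ge\eta/4$. The total is at least
$$2^{k-1}(k-1)\eta/4=(k-1)/8.$$
A function $F$ as in Proposition 3 would bound this by $F(\mathcal E)$ for every $k$, which is impossible. This proves the proposition.

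For the last claim of Theorem 4, stop the first cycle after $k-2$ doublings. Level $A$ has kept at least $3/4$ of its mass and level $B$ at least half of its mass. Hence $\tau\le\frac13\log\frac83<1$.

Transferring all of $C$ to $B$ recovers the initial ensemble with mean error $\eta$. The end-to-end error is also at least each one-step error, so $\eta/4\le\varepsilon^\star_{0:T}\le\eta$. The one-step errors sum to at least $(k-2)\eta/4$, which is of order $\varepsilon^\star_{0:T}\log(1/\varepsilon^\star_{0:T})$. $\square$

### E.3 Proof of the sharpness proposition

*(i)* Write $\mathbb C^d=\mathbb C^2\otimes\mathbb C^{d/2}$, and let $X,Z$ be Pauli matrices on the first factor. Choose a basis of the traceless Hermitian matrices commuting with $Z$, each of operator norm at most $1/2$. Let $A$ be uniform on this basis and its negatives, and let $s=\pm1$ be an independent fair sign. For $|r|\le1/4$, define
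$$\rho^{(r)}=(I+A+rsX)/d,\qquad\mathcal N=\tfrac12(\mathrm{id}+\mathrm{Ad}_Z).$$
Then $\mathcal N\rho^{(r)}=\rho^{(0)}$. For $r>0$, two states with the same $A$ and opposite $s$ are at trace distance $r$ and have the same image. Hence $\varepsilon^\star\ge r/2$.

Put $D_0=\mathbb E\,\mathrm{ad}_A^2$ and $D_1=\mathrm{ad}_X^2$. Then
$$d^2G(\mathcal E^{(r)})=\operatorname{Tr}(D_0+r^2D_1)^{1/2}.$$
The kernel of $D_0$ is $\operatorname{span}\{I,Z\}$. If $\Pi$ projects onto it, the only nonzero eigenvalue of $\Pi D_1\Pi$ is $4$, with multiplicity one. By concavity, pinching with respect to $\Pi$ cannot decrease the trace of the square root. Since $D_0$ is positive definite on the complement of its kernel,
$$\operatorname{Tr}(D_0+r^2D_1)^{1/2}\le2r+\operatorname{Tr}D_0^{1/2}+O(r^2).$$
This proves the bound on $\Gamma$.

Finally, $\rho^{(-r)}=Z\rho^{(r)}Z$. A unitarily invariant function of the states is therefore even in $r$. If it is differentiable at $r=0$, its change is $o(r)$.

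*(ii)* Put $\theta=T^{-1/2}$ and $n_t=(\sin t\theta,0,\cos t\theta)$. Start with equiprobable Bloch vectors $\pm n_0$, and let $\mathcal N_t$ dephase completely along $n_t$. At time $t$ the Bloch vectors are $\pm(\cos\theta)^t\,n_t$.

Rotating $n_t$ back to $n_{t-1}$ has error $\frac12[(\cos\theta)^{t-1}-(\cos\theta)^t]$. These errors sum to at most $1/2$.

With reference $I/2$, every rotated Petz map equals $\mathcal N_t^\dagger=\mathcal N_t$. Its error is $\frac12(\cos\theta)^{t-1}\sin\theta$. Since $(\cos\theta)^T\ge(1-\frac1{2T})^T\ge\frac12$ and $\sin\theta\ge5\theta/6$, these errors sum to at least $\sqrt T/5$.

*(iii)* Use the notation of Appendix E.1, with all masses equal to $1/d$ and biases $(-1,\dots,-1,1,\dots,1)$, half of each sign. At each step, choose adjacent levels with the largest bias gap $\gamma_t$ and swap them with probability $1/2$. This channel is unital and keeps the biases sorted. By (17), $\varepsilon_t^\star\ge\gamma_t/(4d)$.

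The quantity $\sum_iia_i$ is nonnegative, starts at $d^2/4$ and drops by $\gamma_t/2$ at step $t$. Hence $\gamma_t\to0$, so all biases tend to their mean, which is zero. It follows that $\sum_t\gamma_t=d^2/2$, and so $\sum_t\varepsilon_t^\star\ge d/8$. $\square$

## Appendix F. Scope and limitations

The constants are polynomial in $d$ and hence exponential in the number of qubits. Proposition 7(iii) shows that this cannot be avoided. For a fixed number of steps in high dimension, the dimension-free entropic bound can still be the stronger one. We have not determined the exact growth of the total error for unital noise, which lies between order $d$ and order $d^{5/2}$.

The lower bound in (3) concerns thermal recoveries. For unrestricted recoveries we prove it under the condition $\mathbb E\rho=I/d$. Some such condition is needed, because a one-state ensemble can always be prepared again without error.

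Theorem 1 does not cover channels that fix $\sigma$ but do not commute with $\mathrm{Ad}_{\sigma^{is}}$. For these we have only Theorem 4.

All results concern recovery of labeled states. They do not remove the need for distribution matching when generation starts from pure noise.
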